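# ONE OR THREE: THE AUBIN PROPERTY OF DEGENERATE CRITICAL POINTS TO PROGRAMS WITH ONE SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the critical points of a tilt-perturbed program with $C^2$ data and one second-order cone constraint, under the metric subregularity constraint qualification. Neither nondegeneracy nor local optimality is assumed. We prove that a critical point map with the Aubin property is locally either single-valued or topologically equivalent to the complex cube root times an identity map. A second-order test at the reference point decides between the two alternatives. The dichotomy also holds for variational systems that do not come from an objective function. It fails for two cones.

**Key words.** second-order cone programming, Aubin property, degeneracy, tilt perturbations, branched covering

**AMS subject classifications.** 90C31, 90C46, 49J53

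## 1. Introduction.

The paper [1] and its erratum [2] deal with second-order cone programs, whose basic instance is

$$\text{(SOCP)}\qquad \operatorname*{Min}_{x\in\mathbb R^n} f(x);\quad g(x)\in\mathcal Q:=\{s\in\mathbb R^{m+1}\mid s_0\ge\|\bar s\|\}.$$

Here $f$ and $g$ are of class $C^2$, $m\ge1$, and $\bar s=(s_1,\dots,s_m)$. Put $F=\nabla f$. When $f$ is replaced by $f-\langle\eta,\cdot\rangle$, the critical points form the set

$$S(\eta):=\{x\mid \eta\in F(x)+Dg(x)^\top N_{\mathcal Q}(g(x))\}.\tag{1.1}$$

Unless stated otherwise, we allow $F$ to be any $C^1$ map of $\mathbb R^n$ into itself. We fix $x^*\in S(0)$ and write

$$\Gamma:=g^{-1}(\mathcal Q),\qquad K:=-\mathcal Q,\qquad R:=\operatorname{diag}(1,-I_m),\qquad v^*:=-F(x^*).$$

The multiplier sets are $\Lambda(x,v):=\{\lambda\in N_{\mathcal Q}(g(x))\mid Dg(x)^\top\lambda=v\}$ and $\Lambda^*:=\Lambda(x^*,v^*)$.

By [2, Theorem 1.4], if $x^*$ is a nondegenerate local solution of (SOCP), then the Aubin property makes $S$ locally single-valued. The map $S$ records no multipliers, however, and it can have the Aubin property at degenerate points. We ask how many branches it can then have.

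**DEFINITION 1.1.** *The map $S$ has the* Aubin property *around $(0,x^*)$ if there are $\ell>0$ and a neighborhood $U$ of $x^*$ such that $S(\eta)\cap U\subset S(\eta')+\ell\|\eta-\eta'\|\mathbb B$ for all $\eta,\eta'$ near $0$, where $\mathbb B$ is the closed unit ball. The* metric subregularity constraint qualification (MSCQ) *holds at $x^*$ if, for some $\kappa>0$,*

$$\operatorname{dist}(x,\Gamma)\le\kappa\operatorname{dist}(g(x),\mathcal Q)\quad\text{for all }x\text{ near }x^*.$$

MSCQ is weaker than Robinson's constraint qualification, which is weaker than nondegeneracy.

**DEFINITION 1.2.** *Let $\Delta$ be the product of the open unit disk in $\mathbb C$ and the open unit ball in $\mathbb R^{n-2}$. We call $S$ a* cube root *around $(0,x^*)$ if there are a homeomorphism $\alpha$ of a neighborhood of $(0,x^*)$ in $\operatorname{gph}S$ onto $\Delta$ and a homeomorphism $\beta$ of a neighborhood of $0\in\mathbb R^n$ onto $\Delta$ such that $\alpha(0,x^*)=0$ and*

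$$\alpha(\eta,x)=(\zeta,w)\ \Longrightarrow\ \beta(\eta)=(\zeta^3,w).$$

A cube root has, locally, one value on a topological submanifold of codimension two and three values elsewhere. It has no continuous selection through $(0,x^*)$.

**DEFINITION 1.3.** *We put $H:=\operatorname{Ker}Dg(x^*)$, $E:=\operatorname{Ker}Dg(x^*)^\top$, and*

$$Z:=\{d\in H\mid \langle\nu,D^2g(x^*)(d,h)\rangle=0\ \ \forall\nu\in E,\ \forall h\in H\},$$

$$M(\lambda):=DF(x^*)+D^2\langle\lambda,g\rangle(x^*),\qquad Q_0(h):=\sup_{\lambda\in\Lambda^*}h^\top M(\lambda)h .$$

For (SOCP), $M(\lambda)$ is the Hessian of the Lagrangian. Two multipliers differ by an element of $E$. Hence, for $d\in Z$ and $h\in H$, the numbers $d^\top M(\lambda)h$ and $h^\top M(\lambda)d$ do not depend on $\lambda\in\Lambda^*$.

Our results are the following two theorems.

**THEOREM 1.4.** *Let $F$ be $C^1$, let $g$ be $C^2$, and let MSCQ hold at $x^*\in S(0)$. Suppose that $S$ has the Aubin property around $(0,x^*)$. Then either $S$ has a single-valued Lipschitz localization around $(0,x^*)$, or $S$ is a cube root there. The second alternative requires all of the following conditions:*

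(a) *$g(x^*)=0$, $F(x^*)\ne0$, and $\Lambda^*\cap\operatorname{int}K\neq\emptyset$.*

(b) *$\dim H-\dim Z=2$.*

(c) *The bilinear form of $M(\lambda)$, $\lambda\in\Lambda^*$, is nonsingular on $Z$.*

**THEOREM 1.5.** *Under the assumptions of Theorem* 1.4, *let $F=\nabla f$. Then $S$ is a cube root around $(0,x^*)$ if and only if* (a), (b), (c) *hold and*

(d) *the zero set of $Q_0$ in the plane $\{h\in H\mid M(\lambda)h\perp Z\}$ consists of exactly four lines.*

*In that case $Q_0$ changes sign across each of these lines.*

Thus, among the six cases distinguished in [1, 2], only case 1 can branch, and this is a case with strict complementarity. Condition (b) excludes branching both when $\dim H-\dim Z\le1$ and when $\dim H-\dim Z\ge3$.

Several recent papers extend [1, 2]. Chen, Chen, Sun, and Zhu [3] allow any number of cones. Ma and Sun [4] remove local optimality and treat generalized equations over $C^2$-cone reducible convex sets. For nonlinear programs such as (SOCP), these results concern nondegenerate points. Under MSCQ, Benko, Gfrerer, and Mordukhovich [5] characterize the tilt-stable minimizers of (SOCP).

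In broader classes of problems the Aubin property is known to permit branching. Klatte and Kummer [6, Example BE.4] exhibit a piecewise quadratic function with three branches of stationary points. Over semialgebraic convex sets every finite number of branches occurs [4, Section 5]. The closest general result is due to Ouyang and Milzarek [7]. For metrically regular subdifferentials of definable, prox-regular, subdifferentially continuous functions, they express the local degree through an Euler characteristic, and they deduce uniqueness at local minimizers. For one second-order cone, Theorem 1.4 determines which numbers of branches occur and gives the local normal form. It needs neither definability nor a gradient structure.

Studying such questions through the degree of a directional derivative is an established method; see [8, 9, 4, 7]. The covering argument in Lemma 2.4 goes back to Church and Hemmingsen [10]. The new steps are the location of the branch set and the bound on the degree.

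The next examples show that both alternatives occur and that the assumptions are needed.

*Example* 1.6 (three branches). This is an SOCP counterpart of [6, Example BE.4]. Let $x^*=0$ and

$$f(x)=2x_3-\tfrac12(x_1^2+x_2^2),\qquad g(x)=(x_3,\,x_1x_2,\,0,\dots,0).$$

Robinson's condition holds. For $\eta$ near $0$ put $s=2-\eta_3$. Then $x\in S(\eta)$ means that $x_3=|x_1x_2|$ and

$$\eta_1=-x_1+sux_2,\qquad \eta_2=-x_2+sux_1\qquad\text{for some }u\in\partial|\cdot|(x_1x_2).$$

The candidates for $(x_1,x_2)$ are

$$a^1=(-\eta_1,0),\qquad a^2=(0,-\eta_2),\qquad a^\pm=\frac{(\eta_1\pm s\eta_2,\ \eta_2\pm s\eta_1)}{s^2-1}.$$

Checking signs gives the following solution sets:

- $\{a^1,a^+,a^-\}$ if $s|\eta_2|\le|\eta_1|$;
- $\{a^2,a^+,a^-\}$ if $s|\eta_1|\le|\eta_2|$;
- $\{a^1,a^2,a^\pm\}$ in the remaining sectors, where $\pm\eta_1\eta_2>0$.

Each formula is smooth in $\eta$, and the two formulas exchanged at a sector boundary agree there. Hence $S$ is Lipschitz near $0$ in the Hausdorff metric, with $S(0)=\{0\}$ and three values inside each sector. Here $Z=\{0\}$ and $Q_0(h)=4|h_1h_2|-h_1^2-h_2^2$ on $H$.

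*Example* 1.7 (two cones). Add to Example 1.6 the constraint $x_2\ge0$, written as a second cone constraint $(x_2,0,\dots,0)\in\mathcal Q$. Robinson's condition still holds. The solution sets become:

- $\{a^+,a^-\}$ if $\eta_2\ge s|\eta_1|$;
- $\{a^1,a^2\}$ if $-s\eta_2\ge|\eta_1|$;
- $\{a^1,a^\pm\}$ in the remaining sectors, where $\pm\eta_1>0$.

The formulas again match on the boundaries. This map has the Aubin property and two branches.

*Example* 1.8 (no constraint qualification). Let $n=m=1$, $F=0$, and $g(x)=(0,x^5\sin(\pi/x))$ with $g(0)=0$. Then $S(\eta)=\{\pm1,\pm\frac12,\pm\frac13,\dots\}$ for $\eta\neq0$, and $S(0)$ is the closure of this set. The Aubin property holds with infinitely many branches.

The proofs of both theorems occupy the next section.

## 2. Counting the branches.

The number three comes from a planar lemma. For a continuous, positively homogeneous map $G$ of a Euclidean space into itself with $G^{-1}(0)=\{0\}$, we denote by $\deg G$ its Brouwer degree at $0$.

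**LEMMA 2.1 (auxiliary lemma).** *Let $\Lambda=\mathcal A\cap K$, where the affine subspace $\mathcal A$ meets $\operatorname{int}K$ and does not contain $0$. Let $\lambda^\circ\in\Lambda$, let the components of $B:\mathbb R^2\to\mathbb R^{m+1}$ be quadratic forms, and let $M_0$ be a $2\times2$ matrix. Assume that*

1. *the maximum in $\chi(p):=\frac12\max_{\lambda\in\Lambda}\langle\lambda-\lambda^\circ,B(p)\rangle$ is attained in a bounded set independent of $p$;*
2. *$0\notin M_0p+\partial\chi(p)$ for $p\ne0$.*

*For small $\sigma>0$ define $G_0(p+\sigma u):=M_0p+u$, where $u\in\partial\chi(p)$. Then*

$$\deg G_0\in\{1,-1,-3\}.$$

*If $M_0$ is symmetric, then the zero set of $\varphi(p):=p^\top M_0p+2\chi(p)$ outside the origin lies on exactly $1-\deg G_0$ lines, and $\varphi$ changes sign across each of them.*

*Proof.* The function $\chi$ is semialgebraic and is the maximum of a compact family of quadratic forms. For small $\sigma$ the function $\frac12\|p\|^2+\sigma\chi(p)$ is strongly convex. Therefore $a=p+\sigma u$ is a global coordinate on $\operatorname{gph}\partial\chi$, and $G_0$ is continuous and vanishes only at $0$. Moreover, $\langle u,p\rangle=2\chi(p)$ for $u\in\partial\chi(p)$.

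We claim that, for all but finitely many $\varepsilon$, the function $\varphi+\varepsilon$ has at most eight zeros on the unit circle. This is clear if $\chi\equiv0$, so suppose that $\chi\not\equiv0$.

Let $Y=\operatorname{span}\mathcal A$, let $\pi_Y$ be the orthogonal projection onto $Y$, and choose $c\in Y$ with $\langle c,\cdot\rangle=1$ on $\mathcal A$. Since $Y$ meets $\operatorname{int}K$, the form $R$ has signature $(1,\dim Y-1)$ on $Y$. Its dual form $\rho$ has the same signature and vanishes on the boundary of the polar of $K\cap Y$ in $Y$. Put

$$b_\varepsilon(p):=\big(p^\top M_0p-\langle\lambda^\circ,B(p)\rangle+\varepsilon\|p\|^2\big)c+\pi_YB(p),$$

so that $\varphi(p)+\varepsilon\|p\|^2=\max_{\lambda\in\Lambda}\langle b_\varepsilon(p),\lambda\rangle$.

Suppose that this maximum is zero and is attained at $\hat\lambda$. The cone generated by $\Lambda$ is a neighborhood of $\hat\lambda\neq0$ in $K\cap Y$. By convexity, $\hat\lambda$ maximizes $\langle b_\varepsilon(p),\cdot\rangle$ over all of $K\cap Y$. Hence

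$$\rho(b_\varepsilon(p))=0.\tag{2.1}$$

The left-hand side is a binary quartic form in $p$. If $\chi(p)\ne0$, then $b_0(p)\notin\mathbb Rc$. Since $\rho$ vanishes on no two-dimensional subspace, (2.1) holds at such a point $p$ for at most two values of $\varepsilon$. For all other $\varepsilon$ the quartic is nonzero and vanishes on at most four lines. This proves the claim.

Identify $\mathbb R^2$ with $\mathbb C$ and put $\phi(\theta)=\varphi(e^{i\theta})$. By semialgebraicity, $\varphi$ is smooth on the unit circle except at finitely many points and has finitely many critical values there. Replacing $M_0$ by $M_0+\varepsilon I$ with small $\varepsilon$ preserves the degree. We may therefore assume that $\phi$ has at most eight zeros in $[0,2\pi)$, all of them simple and located at smooth points.

Let $a=p+\sigma u$ run once around the unit circle. Since $\langle a,p\rangle=\|p\|^2+2\sigma\chi(p)>0$, the point $p$ winds once around $0$. Thus $\deg G_0-1$ is the winding number of $\xi:=G_0(a)\,\overline p$.

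We have $\operatorname{Re}\xi=\varphi(p)$. Let the skew-symmetric part of $M_0$ be multiplication by $i\omega$. Near a zero of $\phi$, the map $p\mapsto p+\sigma\nabla\chi(p)$ is a homogeneous, orientation-preserving diffeomorphism. So each zero corresponds to one point $a$, the angle $\theta=\arg p$ is an increasing local parameter there, and

$$\xi=\|p\|^2\Big(\phi(\theta)+i\big(\omega+\tfrac12\phi'(\theta)\big)\Big).$$

If $\omega\ge0$, we count the crossings of the negative imaginary half-axis. At each of them $\phi'<0$, so each is clockwise. If $\omega<0$, we count the crossings of the positive imaginary half-axis. There $\phi'>0$, and again each is clockwise. In both cases $\deg G_0=1-k$, where $k$ is the number of crossings. The signs of $\phi'$ at consecutive zeros alternate, so $k\le4$. Since $\phi$ has period $\pi$, the number $k$ is even. This proves the first assertion.

Finally, let $M_0$ be symmetric, and return to the unperturbed function $\phi$. At a zero $p=e^{i\theta}$, the compact convex set $M_0p+\partial\chi(p)$ is orthogonal to $p$ and misses $0$. By upper semicontinuity of $\partial\chi$, the derivative $\phi'$ has one strict sign near $\theta$ wherever it exists. Thus the Lipschitz function $\phi$ is strictly monotone near each zero, and a small $\varepsilon$ does not change the number of zeros. As $\omega=0$, this number is $2k$. ∎

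From now on the assumptions of Theorem 1.4 are in force. We use the following consequences of MSCQ; see [11], [5, Section 3], and [12, Theorem 13.40].

The set $\Gamma$ is prox-regular near $x^*$. For $x\in\Gamma$ near $x^*$ one has $N_\Gamma(x)=Dg(x)^\top N_{\mathcal Q}(g(x))$, and

$$\Lambda(x,v)\cap\kappa\|v\|\mathbb B\ne\emptyset\qquad\forall v\in N_\Gamma(x).\tag{2.2}$$

The map $N_\Gamma$ is proto-differentiable at $(x,v)$. Its derivative is $\partial\psi_{x,v}$, where $\psi_{x,v}$ is half the second subderivative of the indicator function $\delta_\Gamma$:

$$\psi_{x,v}(h)=\begin{cases}\frac12\max\limits_{\lambda\in\Lambda(x,v)}h^\top\big(D^2\langle\lambda,g\rangle(x)+\mathcal H(x,\lambda)\big)h&\text{if }h\in C(x,v),\\ +\infty&\text{otherwise.}\end{cases}\tag{2.3}$$

Here $C(x,v)=\{h\perp v\mid Dg(x)h\in T_{\mathcal Q}(g(x))\}$, and the maximum is attained in $\kappa\|v\|\mathbb B$. The matrix $\mathcal H(x,\lambda)$ equals $(\lambda_0/g_0(x))Dg(x)^\top RDg(x)$ if $g(x)\in\partial\mathcal Q\setminus\{0\}$ and is zero otherwise.

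We distinguish three kinds of pairs $(x,v)\in\operatorname{gph}N_\Gamma$.

- A *vertex pair* satisfies $g(x)=0$, $v\ne0$, and $\Lambda(x,v)\cap\operatorname{int}K\ne\emptyset$. Then $C(x,v)=\operatorname{Ker}Dg(x)$.
- A *zero pair* satisfies $g(x)=0$, $v=0$, and $\operatorname{rank}Dg(x)\ge3$. Then $\psi_{x,v}$ is the indicator function of $Dg(x)^{-1}\mathcal Q$.
- A *polyhedral pair* is one for which $\psi_{x,v}$ is a quadratic form plus the indicator function of a polyhedral cone.

Every pair that is not of the first two kinds is polyhedral. Indeed, if $v=0$, then $\psi_{x,v}$ is the indicator function of $C(x,0)$. This cone is polyhedral when $g(x)\neq0$ or $\operatorname{rank}Dg(x)\le2$. If $v\ne0$, then $\Lambda(x,v)$ is a convex subset of $\partial K$. It therefore lies in a ray and reduces to one point $\lambda\neq0$. The cone $T_{\mathcal Q}(g(x))\cap\lambda^\perp$ is a hyperplane or a ray, and $C(x,v)$ is its preimage.

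Let $P$ be the projection onto $\Gamma$. By prox-regularity [13], for small $\tau>0$ and then small $\varepsilon\in(0,1)$, the map $(x,v)\mapsto z=x+\tau v$ is a bi-Lipschitz homeomorphism of

$$\{(x,v)\in\operatorname{gph}N_\Gamma\mid\|x-x^*\|<\varepsilon,\ \|v-v^*\|<\varepsilon\}$$

onto an open set $\Omega\subset\mathbb R^n$, and $x=P(z)$. We identify $z$ with $(x,v)$ and $z^*$ with $(x^*,v^*)$. We take $\tau$ so small that $\psi_z+\frac1{4\tau}\|\cdot\|^2$ is convex for all vertex pairs $z\in\Omega$. This is possible because of the bound on the multipliers in (2.3).

In the coordinate $z$, the projection $\operatorname{gph}S\ni(\eta,x)\mapsto\eta$ becomes

$$\Phi(z):=F(P(z))+\tau^{-1}(z-P(z)).$$

We also need the basic theory of continuous maps $\Phi$ from an open subset of $\mathbb R^n$ into $\mathbb R^n$ that are open and have discrete fibers; see [14] and [15, Section I.4]. Let $\mu(z)$ be the absolute value of the local degree at $z$.

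**(T1)** One has $\mu(z)\ge1$, with equality exactly when $\Phi$ is a local homeomorphism at $z$. The *branch set* $\Sigma:=\{\mu>1\}$ and its image have topological dimension at most $n-2$.

**(T2)** Let $V$ be a sufficiently small connected open neighborhood of $\Phi(z)$, and let $U$ be the component of $\Phi^{-1}(V)$ containing $z$. Then $\Phi:U\to V$ is proper and onto, and the values of $\mu$ on each of its fibers sum to $\mu(z)$. The set $U$ shrinks to $z$ as $V$ shrinks to $\Phi(z)$.

The next lemma shows that this theory applies. It is a version of Fusek's theorem [8].

**LEMMA 2.2.** *For small $\varepsilon$ there is $\ell>0$ with the following properties. At each $z=(x,v)\in\Omega$ the map $\Phi$ has a directional derivative $G_z$, given by*

$$G_z(h+\tau u)=DF(x)h+u,\qquad u\in\partial\psi_z(h).\tag{2.4}$$

*The map $G_z$ is open, has finite fibers, and satisfies*

$$\|d\|\le\ell\|G_z(d)\|\qquad\forall d\in\mathbb R^n.\tag{2.5}$$

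*Moreover, $\Phi$ is open with discrete fibers, and $\mu(z)=|\deg G_z|$.*

*Proof.* Locally, $\operatorname{gph}P$ is the image of $\operatorname{gph}N_\Gamma$ under a linear isomorphism. Since $P$ is Lipschitz, proto-differentiability implies that its difference quotients converge locally uniformly to $(I+\tau\partial\psi_z)^{-1}$. In particular, $h+\tau u$ is a global coordinate on $\operatorname{gph}\partial\psi_z$. We obtain (2.4) and

$$\Phi(z+d)=\Phi(z)+G_z(d)+o(\|d\|).\tag{2.6}$$

The points of $\Phi^{-1}(\eta)$ have the form $x+\tau(\eta-F(x))$ with $x\in S(\eta)$. Hence $\Phi^{-1}$ has the Aubin property around $(0,z^*)$, with some constant $\ell$. After shrinking $\Omega$, the map $\Phi$ is open, and passing to the limit in the difference quotients gives

$$\operatorname{dist}(d,G_z^{-1}(e))\le\ell\|G_z(d)-e\|\qquad\forall d,e\in\mathbb R^n,\ z\in\Omega.\tag{2.7}$$

Thus $G_z$ is open. It is semialgebraic by (2.3), so there is an integer $N$ such that the fibers over a dense set have at most $N$ points. By openness, every fiber has at most $N$ points. The cone $G_z^{-1}(0)$ is therefore $\{0\}$, and (2.7) yields (2.5). Finally, (2.5) and (2.6) show that $z$ is isolated in its fiber and that the local degree there is $\deg G_z$. ∎

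**LEMMA 2.3.** *One has $\mu(z)=1$ in each of the following situations:*

(i) *$z\in\Omega$ is a polyhedral pair.*

(ii) *$z=(x,v_0)$, where $(x,v_t)\in\Omega$, $0\le t<1$, are vertex pairs such that, pointwise on $\operatorname{Ker}Dg(x)$, the functions $\psi_{x,v_t}$ depend continuously on $t$ and converge to a quadratic form as $t\to1$.*

*Proof.* In case (i), (2.7) gives the Aubin property for the solution map of an affine variational inequality over a polyhedral cone. By the theorem of Dontchev and Rockafellar [16], such a map is locally single-valued. By homogeneity $G_z$ is injective, so $|\deg G_z|=1$.

In case (ii), write $\psi_t=\psi_{x,v_t}$, denote the limit by $\psi_1$, and put

$$P_t(d):=\operatorname*{argmin}_{h\in\operatorname{Ker}Dg(x)}\Big\{\psi_t(h)+\frac1{2\tau}\|h-d\|^2\Big\},\qquad0\le t\le1 .$$

The minimized functions are uniformly strongly convex, and pointwise convergence of finite convex functions is locally uniform. Hence $P_t(d)$ is jointly continuous in $(t,d)$. The maps

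$$G_t(d):=DF(x)P_t(d)+\tau^{-1}(d-P_t(d))$$

satisfy (2.5) for $t<1$, and by continuity also for $t=1$. They join $G_z$ to a nonsingular linear map without acquiring nontrivial zeros. Thus $|\deg G_z|=1$. ∎

By a *limiting secant* we mean a limit of vectors

$$\frac{\Phi(z_k)-\Phi(z_k')}{\|\Phi(z_k)-\Phi(z_k')\|},\qquad z_k,z_k'\in\Sigma,\quad z_k,z_k'\to z^*,\quad\Phi(z_k)\ne\Phi(z_k').$$

**LEMMA 2.4.** *Let $\mu:=\mu(z^*)>1$. Suppose that all limiting secants lie in a subspace $W$ of codimension at least two. Then this codimension equals two, and near $z^*$ the map $\Phi$ is topologically equivalent to the map $\pi_\mu(\zeta,w)=(\zeta^\mu,w)$ of $\Delta$.*

*Proof.* Choose a neighborhood $\Omega'$ of $z^*$ such that each difference $y$ of two points of $\Phi(\Sigma\cap\Omega')$ satisfies $\|\pi_{W^\perp}y\|\le\|\pi_Wy\|$. By Lipschitz extension, $\Phi(\Sigma\cap\Omega')$ lies in the graph of a Lipschitz map $\gamma:W\to W^\perp$ with $\gamma(0)=0$. After composing $\Phi$ with the homeomorphism $y\mapsto y-\gamma(\pi_Wy)$, we may assume that $\Phi(\Sigma\cap\Omega')\subset W$.

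Let $V$ be a product of small balls in $W^\perp$ and $W$, and let $U\subset\Omega'$ be as in (T2). The set $A:=U\cap\Phi^{-1}(W)$ is mapped properly and with finite fibers onto $V\cap W$. It follows that $\dim A\le n-2$, and hence $U\setminus A$ is connected and dense in $U$ [17, Chapters IV and VI]. Therefore

$$\Phi:U\setminus A\to V\setminus W$$

is a connected covering with $\mu$ sheets. If $\operatorname{codim}W\ge3$, the base is simply connected, which contradicts $\mu>1$.

So $\operatorname{codim}W=2$, and we identify $V$ with $\Delta$. The base has fundamental group $\mathbb Z$. Hence there is a homeomorphism $\alpha:U\setminus A\to V\setminus W$ with $\Phi=\pi_\mu\circ\alpha$.

Let $y\in V\cap W$. For each small product neighborhood $V'$ of $y$, the set $\pi_\mu^{-1}(V'\setminus W)$ is connected. By density, so is $U\cap\Phi^{-1}(V')$. Properness now forces the finite fiber over $y$ to be a single point. Setting $\alpha=\Phi$ on $A$ gives a continuous bijection $U\to\Delta$ with $\Phi=\pi_\mu\circ\alpha$. It is a homeomorphism by invariance of domain. ∎

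We can now prove the two theorems.

*Proof of Theorem* 1.4. If $\mu(z^*)=1$, then $S$ has a single-valued localization by (T1), and this localization is Lipschitz by the Aubin property. Assume that $\mu:=\mu(z^*)>1$. By Lemma 2.3(i), the set $\Sigma$ contains only vertex pairs and zero pairs.

*Step* 1: *condition* (a). Suppose that $z^*$ is a zero pair. For any vertex pair $(x,v)\in\Omega$, the pairs $(x,(1-t)v)$, $0\le t<1$, are vertex pairs in $\Omega$, because $v^*=0$. Their functions (2.3) equal $(1-t)\psi_{x,v}$. By Lemma 2.3(ii), the set $\Sigma$ therefore contains only zero pairs.

Let $(x_k,0)\neq(x_k',0)$ be points of $\Sigma$ tending to $z^*$. Since $g(x_k)=g(x_k')=0$, each limit $d$ of $(x_k-x_k')/\|x_k-x_k'\|$ lies in $H$. The corresponding limit of $(F(x_k)-F(x_k'))/\|x_k-x_k'\|$ is $DF(x^*)d$. This vector equals $G_{z^*}(d)$, so it is nonzero by (2.5). All limiting secants thus lie in $DF(x^*)H$, a subspace of codimension at least three. This contradicts Lemma 2.4.

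Hence $z^*$ is a vertex pair, which is (a). As $v^*\ne0$, all points of $\Sigma$ near $z^*$ are vertex pairs too. We fix $\lambda^\circ\in\Lambda^*\cap\operatorname{int}K$ and put $M:=M(\lambda^\circ)$.

*Step* 2: *the rank of $Dg$ is constant on $\Sigma$ near $z^*$.* Otherwise there are points $(x_k,v_k)\in\Sigma$ tending to $z^*$ for which the subspaces $E_k:=\operatorname{Ker}Dg(x_k)^\top$ converge to a proper subspace $E_\infty$ of $E$. Choose a unit vector $\nu\in E$ orthogonal to $E_\infty$.

Suppose first that there is $r\in E\cap K$ with $r\neq0$. For $\lambda\in\Lambda^*$, the vectors $Dg(x_k)^\top\lambda$ belong to $N_\Gamma(x_k)$ and tend to $v^*$. By (2.2), $\operatorname{dist}(\lambda,E_k)\le\kappa\|Dg(x_k)^\top\lambda\|$. In the limit,

$$|\langle\nu,\lambda\rangle|\le\kappa\|v^*\|\qquad\forall\lambda\in\Lambda^*.\tag{2.8}$$

Since $\lambda^\circ+\mathbb R_+r\subset\Lambda^*$, this gives $\langle\nu,r\rangle=0$. Change the sign of $\nu$ if necessary, so that $\nu^\top Rr\ge0$. For $t\ge0$ the vector $y=\lambda^\circ+t\nu$ satisfies $y^\top Rr>0$. As $s\to\infty$, we have $(y+sr)^\top R(y+sr)\to+\infty$ and $(y+sr)_0\to-\infty$. Thus $y+sr\in\Lambda^*$ for large $s$. But $\langle\nu,y+sr\rangle=\langle\nu,\lambda^\circ\rangle+t$ with $t\geq0$ arbitrary, which contradicts (2.8).

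Suppose now that $E\cap K=\{0\}$. Then $R$ is negative definite on $E$, and uniformly so on $E_k+\mathbb R\nu$ for large $k$. Using (2.2) and convexity, choose a bounded sequence $\lambda_k\in\Lambda(x_k,v_k)\cap\operatorname{int}K$. The sets

$$\mathcal E_k:=\{\lambda\in\lambda_k+E_k+\mathbb R\nu\mid\lambda^\top R\lambda\ge0\}$$

are uniformly bounded solid ellipsoids. Each of them is connected and misses $0$. It therefore lies in $K$, and its relative interior lies in $\operatorname{int}K$. Its parallel slices are multiplier sets:

$$\mathcal E_k\cap(\lambda_k+t\nu+E_k)=\Lambda\big(x_k,\ v_k+tDg(x_k)^\top\nu\big).$$

Let $t_k>0$ be the largest $t$ for which the slice is nonempty. The slices vary continuously on $[0,t_k]$, meet $\operatorname{int}K$ for $t<t_k$, and reduce to a point at $t_k$. The numbers $t_k$ are bounded and $Dg(x_k)^\top\nu\to0$. So for large $k$ the pairs with $0\le t<t_k$ are vertex pairs in $\Omega$. Lemma 2.3(ii) gives $\mu(x_k,v_k)=1$, a contradiction.

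*Step* 3: *condition* (b) *and the normal form.* Put $\Pi:=H\cap Z^\perp$ and

$$\chi(p):=\tfrac12\max_{\lambda\in\Lambda^*}\langle\lambda-\lambda^\circ,D^2g(x^*)(p,p)\rangle,\qquad p\in\Pi .$$

For $h=p+l$ with $p\in\Pi$ and $l\in Z$, the definition of $Z$ gives

$$\psi_{z^*}(h)=\tfrac12h^\top D^2\langle\lambda^\circ,g\rangle(x^*)h+\chi(p).$$

Up to a homeomorphism of its domain, $G_{z^*}$ is therefore the map

$$\Psi(p,u,l,y):=M(p+l)+u+y,\qquad u\in\partial\chi(p)\subset\Pi,\quad l\in Z,\quad y\in H^\perp.\tag{2.9}$$

By Lemma 2.2, $\Psi$ is open, has finite fibers, and vanishes only at the origin. Taking $p=u=0$, we get

$$Ml\notin H^\perp\qquad\forall l\in Z\setminus\{0\}.\tag{2.10}$$

Hence $W:=MZ+H^\perp$ has codimension $\dim\Pi$. We show that $W$ contains all limiting secants.

Let $(x_k,v_k),(x_k',v_k')\in\Sigma$ tend to $z^*$ and have images $\eta_k\ne\eta_k'$. Put $t_k=\|x_k-x_k'\|+\|\eta_k-\eta_k'\|$. Along a subsequence,

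$$(x_k-x_k',\ \eta_k-\eta_k')/t_k\to(d,e)\ne0 .$$

Since $g(x_k)=g(x_k')=0$, we have $d\in H$. Fix $\nu\in E$ and $h\in H$. By Step 2 there are $\nu_k\in\operatorname{Ker}Dg(x_k)^\top$ and $h_k\in\operatorname{Ker}Dg(x_k')$ with $\nu_k\to\nu$ and $h_k\to h$. Then

$$\langle\nu_k,(Dg(x_k)-Dg(x_k'))h_k\rangle=0 .$$

Dividing by $t_k$ and passing to the limit gives $\langle\nu,D^2g(x^*)(d,h)\rangle=0$. Thus $d\in Z$.

By (2.2) we may choose $\lambda_k\in\Lambda(x_k,v_k)$ converging, along a subsequence, to some $\lambda\in\Lambda^*$. Since $Dg(x_k')h_k=0$,

$$\langle\eta_k-\eta_k',h_k\rangle=\langle F(x_k)-F(x_k'),h_k\rangle+\langle\lambda_k,(Dg(x_k)-Dg(x_k'))h_k\rangle .$$

Dividing by $t_k$, we obtain $\langle e,h\rangle=\langle M(\lambda)d,h\rangle=\langle Md,h\rangle$. Hence $e\in Md+H^\perp\subset W$, and $e\neq0$ by (2.10). So the limiting secant is $e/\|e\|\in W$.

If $\dim\Pi\le1$, then $\chi$ is a quadratic form, being even and homogeneous of degree two. The pair $z^*$ would be polyhedral, contrary to $\mu>1$. Thus Lemma 2.4 applies. It gives $\dim\Pi=2$, which is (b), and it shows that $\Phi$ is topologically equivalent to $\pi_\mu$.

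*Step* 4: *condition* (c). Suppose that a nonzero $l^*\in Z$ is orthogonal to $MZ$. Then

$$\langle l^*,\Psi(p,u,l,y)\rangle=\langle l^*,Mp\rangle .$$

Since $\Psi$ is open, this linear function of $p\in\Pi$ is nonzero. Let $\mathbb Rp_0$ be its kernel. As $\partial\chi(tp_0)=t\,\partial\chi(p_0)$ for all real $t$, the preimage of the hyperplane $(l^*)^\perp$ is

$$\{(tp_0,tu,l,y)\mid t\in\mathbb R,\ u\in\partial\chi(p_0),\ l\in Z,\ y\in H^\perp\}.$$

This set has dimension at most $n-1$, because $\Psi$ is semialgebraic with finite fibers. Since $\dim Z+\dim H^\perp=n-2$, the convex set $\partial\chi(p_0)$ must be a single point.

The preimage is then a linear space on which $\Psi$ is linear and injective. So each point of the hyperplane has at most one preimage under $G_{z^*}$. On the other hand, (T1) and (T2), applied to $G_{z^*}$ at $0$, provide a point of the hyperplane with $\mu$ preimages. This contradiction proves (c).

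*Step* 5: *$\mu=3$.* Write the compression of $M$ to $H=\Pi\oplus Z$ in block form and put

$$M_0:=M_{\Pi\Pi}-M_{\Pi Z}M_{ZZ}^{-1}M_{Z\Pi}.$$

In (2.9), replace the coordinates $l,y$ by the components $l',y'$ of $\Psi$ in $Z$ and $H^\perp$. By (c), this is a homeomorphic change of variables. The component of $\Psi$ in $\Pi$ becomes

$$M_0p+u+M_{\Pi Z}M_{ZZ}^{-1}l' .$$

After a linear change of coordinates in the target, $\Psi$ is thus the product of the map $G_0$ of Lemma 2.1 with an identity map.

The assumptions of that lemma hold with $\mathcal A=\lambda^\circ+E$. This affine space misses $0$ because $v^*\ne0$. Condition 1 is the bounded attainment in (2.3), and condition 2 holds because $\Psi$ vanishes only at the origin. Consequently,

$$\mu(z^*)=|\deg G_0|\in\{1,3\}.\tag{2.11}$$

Hence $\mu=3$, and $S$ is a cube root by Step 3. ∎

*Proof of Theorem* 1.5. By Theorem 1.4 we may assume (a), (b), and (c). The derivations of (2.9) and (2.11) use only these conditions and Lemma 2.2, so both formulas hold whatever the value of $\mu(z^*)$. The matrices $M$ and $M_0$ are now symmetric.

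The plane in (d) is parametrized by $h=p-M_{ZZ}^{-1}M_{Z\Pi}p$, $p\in\Pi$. On this plane,

$$Q_0(h)=h^\top Mh+2\chi(p)=p^\top M_0p+2\chi(p)=\varphi(p).$$

By Lemma 2.1, $Q_0$ vanishes there on $k\in\{0,2,4\}$ lines and changes sign across each of them, and $\mu(z^*)=|1-k|$. Therefore $S$ is a cube root exactly when $k=4$. ∎
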